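# Counting the False Solutions of ToA Asynchronous Localization and Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract**

First-order methods for joint time-of-arrival (ToA) localization and synchronization are guaranteed to reach a critical point of the likelihood, which need not be the best one. We study how many such points there are. Consider $N$ sensors in a fixed dimension $n\ge2$, a unit-scale search box containing the source, and independent Gaussian noise of level $0<\sigma\le1$. Suppose that the sensor separation is at least inverse polynomial in $N$, and that the normalized Fisher information is at least inverse logarithmic in $N$ throughout the box. We prove that the expected number of critical points in the box is at most $\min\{N,\sqrt N/\sigma\}$, up to a power of $\log(N/\sigma)$. We also construct such arrays with this many non-global local minimizers, up to a factor $\log N$. Noise is essential for the upper bound: in three dimensions, an array of the same class has order $N^2/\log N$ non-global local minimizers when the measurements are exact. For unrestricted measurements, the number of local minimizers can reach order $N^n$.

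**Keywords:** Time-of-Arrival; joint localization and synchronization; non-convex optimization; spurious local minimizers; Kac–Rice formula

## 1 Introduction

In ToA localization, $N$ synchronized sensors at known positions $\mathbf p_i\in\mathbb R^n$ record when a signal reaches them. If the source is not synchronized with the sensors, both its position $\mathbf s^*$ and a time offset $T^*$ are unknown. With unit propagation speed, the measurements are

$$t_i=\|\mathbf s^*-\mathbf p_i\|+T^*+\epsilon_i,\qquad i=1,\dots,N. \tag{1}$$

For independent Gaussian errors of equal variance, the maximum-likelihood estimate solves

$$\min_{\mathbf s\in\mathbb R^n,\;T\in\mathbb R}\ F(\mathbf s,T)\equiv\frac12\sum_{i=1}^N\big(\|\mathbf s-\mathbf p_i\|+T-t_i\big)^2. \tag{2}$$

Gur, Amar and Sabach [8] introduced the FDLS algorithm for this problem. They proved that its iterates converge to a critical point of $F$, provided that they are bounded and eventually stay away from the sensors.

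The value of such a guarantee depends on how many critical points there are. In particular, it depends on the number of *false solutions*, by which we mean local minimizers that are not global. The direct algebraic count introduces one variable for each distance and is exponential in $N$. To our knowledge, neither a polynomial upper bound nor a superlinear lower bound was available.

Our contributions, for a fixed dimension $n\ge2$, are the following.

1. **An upper bound under noise.** For every array with separated sensors and non-degenerate Fisher information on a search box, the expected number of critical points in the box is nearly linear in $N$. For well-conditioned arrays it is at most $\min\{N,\sqrt N/\sigma\}$, up to logarithmic factors (Theorem 4).

2. **A matching lower bound.** For every $0\le\sigma\le1$ and all large $N$, some such array has at least $c\min\{N,\sqrt N/\sigma\}/\log N$ false solutions in expectation (Theorem 1). So the worst-case growth law is determined up to logarithmic factors.

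3. **Exact data can be much worse than noisy data.** In $\mathbb R^3$, one such array has $cN^2/\log N$ false solutions with exact measurements (Theorem 2). Noise of any inverse-polynomial size reduces their expected number in the box to $O(N\log^4N)$.

4. **Unrestricted data.** If the measurements are arbitrary, there can be $cN^n$ non-degenerate local minimizers (Theorem 3).

We do not obtain a polynomial upper bound that holds for every measurement vector.

Section 2 fixes the setting. Section 3 constructs the arrays, and Section 4 proves the upper bound. Section 5 discusses earlier work. Technical proofs are in the appendices.

## 2 Problem Formulation

The constants $c,C>0$, and those implied by $O(\cdot)$, depend only on $n$ unless stated otherwise. Put

$$r_i=\|\mathbf s-\mathbf p_i\|,\qquad \mathbf u_i=\frac{\mathbf s-\mathbf p_i}{r_i},\qquad \mathbf H_i=\nabla^2r_i=\frac{\mathbf I-\mathbf u_i\mathbf u_i^T}{r_i},$$

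with $\mathbf u_i=\mathbf 0$ at $\mathbf s=\mathbf p_i$. Let $\mathbf U$ have rows $\mathbf u_i^T$, and let $\Pi=\mathbf I_N-\mathbf 1\mathbf 1^T/N$. Minimizing (2) over $T$ gives

$$\mathcal F(\mathbf s)=\tfrac12\|\mathbf e\|^2,\qquad \mathbf e\equiv\Pi(\mathbf r(\mathbf s)-\mathbf t).$$

The local minimizers of $F$ and $\mathcal F$ correspond, and so do their critical points. Away from the sensors,

$$\nabla\mathcal F=\mathbf U^T\mathbf e,\qquad \nabla^2\mathcal F=\mathbf J+\sum_ie_i\mathbf H_i,\qquad \mathbf J\equiv\mathbf U^T\Pi\mathbf U\preceq N\mathbf I. \tag{3}$$

At $\mathbf s=\mathbf p_i$, criticality is understood through the limiting sub-differential, and it implies $\|\mathbf U^T\mathbf e\|\le|e_i|$.

The matrix $\mathbf J(\mathbf s)/\sigma^2$ is the Fisher information for the position when the offset is unknown. We choose the unit of length so that the search box is $\Omega=[-1,1]^n$. Sensors may lie inside or outside $\Omega$.

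**Assumption 1.** For parameters $\sigma,\delta,\kappa\in(0,1]$:

(i) $t_i=\|\mathbf s^*-\mathbf p_i\|+T^*+b_i+\epsilon_i$, where $\mathbf s^*\in\Omega$, the biases $b_i$ are deterministic with $|b_i|\le1$, and the $\epsilon_i$ are independent $\mathrm{Normal}(0,\sigma^2)$.

(ii) $\|\mathbf p_i-\mathbf p_j\|\ge\delta$ for $i\ne j$.

(iii) $\mathbf J(\mathbf s)\succeq\kappa N\mathbf I$ for all $\mathbf s\in\Omega$.

Item (i) includes model (1). Item (iii) bounds the Cramér–Rao matrix uniformly on the box.

Define $\Delta_i(\mathbf s)=r_i(\mathbf s)-\|\mathbf s^*-\mathbf p_i\|-b_i$, so that $|\Delta_i|\le C$ on $\Omega$. The noisy and noise-free objectives are

$$\mathcal F=\tfrac12\|\Pi(\boldsymbol\Delta-\boldsymbol\epsilon)\|^2,\qquad \mathcal F_0=\tfrac12\|\Pi\boldsymbol\Delta\|^2.$$

We write $\tau=\sigma\sqrt N$, which is the scale of the noise in the gradient. For any $\mathbf v\in\mathbb R^N$ and any family of disjoint index pairs $\{i,j\}$,

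$$\|\Pi\mathbf v\|^2\ge\tfrac12\sum_{\{i,j\}}(v_i-v_j)^2. \tag{4}$$

## 3 Arrays with Many False Solutions

### 3.1 Building the Array

Write $\mathbf s=(x,\mathbf y)\in\mathbb R\times\mathbb R^{n-1}$, and take $\mathbf s^*=\mathbf 0$ and $b_i=0$. We use two kinds of sensors:

- $N-M$ *side sensors* lie on the sphere $\{x=0,\ \|\mathbf y\|=h\}$.
- $M$ *axis sensors* lie at points $(a_i,\mathbf 0)$.

For now, sensors may coincide. The side sensors cannot distinguish points of the axis, so they create a flat valley along it. Each axis sensor creates a concave kink in the valley, and we space these kinks so that the slope keeps changing sign.

Put $f(x)=\mathcal F_0(x,\mathbf 0)$ and $\zeta=1/h+M/N$. In Sections 3.1–3.3, $e_i(x)$ denotes the noise-free residual at $(x,\mathbf 0)$.

**Lemma 1.** *Let $\zeta$ be sufficiently small, let $1\le m\le M^2/N$ be an integer, and put $K=\lfloor M/(12m)\rfloor$. The axis sensors can be placed so that the following hold.*

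(i) *There are $\lfloor0.6M\rfloor$ of them at $x=1/2$, and $m$ at each of the sites $z_1<\dots<z_K$ in $[0.55,0.8]$. The others, at least $0.3M$ in number, are at $x=h$.*

(ii) *A sensor at $z_j$ has $e_i(z_j)=-\beta_j$, where $\beta_j=z_j+O(\zeta)\in[0.55,0.85]$. Moreover,*
$$w_j\equiv z_{j+1}-z_j=\frac{2m\beta_j}{M}\big(1+O(\zeta)\big)\in\Big[\frac mM,\frac{2m}M\Big].$$

(iii) *On $(z_j,z_{j+1})$ we have $f''=M(1+O(\zeta))$, and $f'$ increases from $-m\beta_j$ to $m\beta_{j+1}$.*

(iv) *On $[0,1]$, all $e_i$ are bounded by $C$ and are $C$-Lipschitz. The side sensors share one residual, of size $O(M/N)$.*

The proof is in Appendix A. To leave the axis, put $\mathbf v=\mathbf r(x,\mathbf y)-\mathbf r(x,\mathbf 0)$. Then

$$\mathcal F_0(x,\mathbf y)=f(x)+\langle\mathbf e(x),\mathbf v\rangle+\tfrac12\|\Pi\mathbf v\|^2. \tag{5}$$

Both arrays below have at least $cN$ side sensors within a small fixed angle of each of the $2(n-1)$ transverse coordinate directions. For large $h$, this has two consequences.

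First, these directions and the direction of the site $x=h$ affinely span $\mathbb R^n$. So for each unit vector $\mathbf g$ and each $\mathbf s\in\Omega$, there are $cM$ disjoint pairs with $|\mathbf g^T(\mathbf u_i-\mathbf u_j)|\ge c$. By (4), Assumption 1(iii) holds with $\kappa=cM/N$.

Second, pairing the sensors at $x=h$ with side sensors in (4) gives

$$\mathcal F_0\ge cM\quad\text{on }\{1/2\le x\le1,\ \|\mathbf y\|\le1/8\},\qquad\text{whereas }\mathcal F_0(\mathbf 0)=0. \tag{6}$$

At the end of each construction, we *separate* coincident sensors by moving them parallel to the axis by at most $N^{-3}$. This gives $\delta=N^{-4}$, preserves the two consequences above, and changes $\mathcal F_0$ on $\Omega$ by $O(N^{-2})$.

### 3.2 Noisy Measurements

**Theorem 1.** *Let $n\ge2$, let $N\ge N_0(n)$, and let $0\le\sigma\le1$. There is an array satisfying Assumption 1(ii)–(iii), with $\delta=N^{-4}$ and $\kappa=c/\log N$, with the following property. Under model (1) with $\mathbf s^*=\mathbf 0$ and independent $\mathrm{Normal}(0,\sigma^2)$ errors, the expected number of false solutions in $\Omega$, at distance at least $1/2$ from the source, is at least*
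$$\frac{c}{\log N}\min\Big\{N,\frac{\sqrt N}{\sigma}\Big\}.$$

*Proof.* Let $h$ be a large constant and let $m=1+\lfloor80\sqrt n\,\tau\rfloor$. Take $M=\theta N/\log N+O(1)$, with $\theta$ small and $N-M$ divisible by $2(n-1)$. Divide the side sensors equally among the $2(n-1)$ transverse coordinate directions, and apply Lemma 1.

Let $x_j$ be the zero of $f'$ in $(z_j,z_{j+1})$. By Lemma 1(iii), it is at least $m/(2M)$ from both endpoints. Put $\varrho=m/(4M)$, and let $B_j$ be the closed ball of radius $\varrho$ around $(x_j,\mathbf 0)$. These $K-1$ balls are disjoint, and on $B_j$ we have $f(x)\ge f(x_j)+0.45M(x-x_j)^2$.

We next bound the other terms of (5) on $B_j$. Two opposite side sensors in direction $a$ have $|v_i-v_{i'}|\ge|y_a|$ and $v_i+v_{i'}=O(\|\mathbf y\|^2)$. Hence $\|\Pi\mathbf v\|^2\ge cN\|\mathbf y\|^2$ by (4), and the side sensors contribute $O(M\|\mathbf y\|^2)$ to $\langle\mathbf e,\mathbf v\rangle$. For the axis sensors,

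$$0\le v_i\le\frac{\|\mathbf y\|^2}{2|x-a_i|},\qquad \sum_i\frac1{|x-a_i|}\le CM+2\sum_{l=0}^K\frac{m}{\varrho+lm/M}\le CM\log N.$$

For small $\theta$, it follows that $\mathcal F_0(x,\mathbf y)\ge f(x)+M\|\mathbf y\|^2$. So $\mathcal F_0$ on $\partial B_j$ exceeds its value at the center by at least $0.45M\varrho^2\ge m\varrho/10$. After we separate the sensors, the margin is at least $m\varrho/20$.

Now $\mathcal F=\mathcal F_0-Z+\text{const}$, where $Z(\mathbf s)=\langle\Pi\boldsymbol\epsilon,\boldsymbol\Delta(\mathbf s)\rangle$ is a centered Gaussian field satisfying
$$\mathbb E\big(Z(\mathbf s)-Z(\mathbf s')\big)^2\le\tau^2\|\mathbf s-\mathbf s'\|^2.$$
The Sudakov–Fernique inequality [1] says that larger increment variances give a larger expected supremum. Comparing $Z$ with $\tau\mathbf g^T\mathbf s$, for a standard normal vector $\mathbf g$, yields

$$\mathbb E\sup_{B_j}\big(Z-Z(x_j,\mathbf 0)\big)\le\sqrt n\,\tau\varrho,\qquad \mathbb E\sup_\Omega\big(Z-Z(\mathbf 0)\big)\le n\tau=o(M).$$

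By Markov's inequality and the first bound, with probability at least $3/4$ the minimum of $\mathcal F$ over $B_j$ is attained in its interior. By the second bound and (6), with probability at least $3/4$ we have $\mathcal F>\mathcal F(\mathbf 0)$ on $B_j$.

Thus each ball contains a false solution with probability at least $1/2$. The result follows because $K-1\ge cM/m$. □

### 3.3 Exact Measurements

We now soften the valley until each of its minimizers opens into a circle around the axis. A polygonal side array then breaks every circle into many minimizers.

**Theorem 2.** *Let $n=3$ and $N\ge N_0$. There is an array satisfying Assumption 1(ii)–(iii), with $\delta=N^{-4}$ and $\kappa=c/\log N$, for which exact measurements from $\mathbf s^*=\mathbf 0$ produce at least $cN^2/\log N$ false solutions in $\Omega$. This lower bound persists under all sufficiently small perturbations of the measurements.*

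Take $m=1$ and $h=\log N$. Let $M$ be the largest integer with $2M(\log M-C_0)\le N$, where $C_0$ is fixed below. Then $M\sim N/(2\log N)$ and $\zeta\le2/\log N$ for large $N$.

Place the $q=N-M$ side sensors at the vertices of a regular polygon. We use cylindrical coordinates $(x,\rho,\vartheta)$, with one vertex at $\vartheta=0$.

Between two consecutive sites, the objective approaches the profile

$$\Psi_\lambda(X,Y)=X^2-X+\lambda Y^2-V_0-\sum_{l\in\mathbb Z\setminus\{0\}}\Big(V_l-\frac{Y^2}{2|l|}\Big),\qquad V_l\equiv\sqrt{(X-l)^2+Y^2}-|X-l|.$$

The terms of the series are $O(l^{-2})$ on bounded sets. The next two lemmas are proved in Appendix A.

**Lemma 2.** *There is $\lambda_0$ with the following property. For each compact interval $I\subset(-\infty,\lambda_0)$, there are $Y_0,\gamma>0$ such that, with $\mathcal R=[0,1]\times[0,Y_0]$,*
$$\min_{\partial\mathcal R}\Psi_\lambda\ge\min_{\mathcal R}\Psi_\lambda+\gamma\qquad\text{for all }\lambda\in I.$$

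**Lemma 3.** *Fix $C_0$ and $Y_0$. As $N\to\infty$, uniformly for $K/3\le j\le2K/3$, $(X,Y)\in\mathcal R$ and all $\vartheta$,*
$$\frac{\mathcal F_0(z_j+w_jX,\ w_jY,\ \vartheta)-f(z_j)}{\beta_jw_j}=\Psi_{\lambda_j}(X,Y)+o(1).$$
*For large $N$, the numbers $\lambda_j$ satisfy $|\lambda_j+C_0|\le C_1$, where $C_1$ is an absolute constant.*

*Proof of Theorem 2.* Choose $C_0>C_1-\lambda_0$, and apply Lemma 2 with $I=[-C_0-C_1,-C_0+C_1]$. Rotating the rescaled rectangles about the axis gives at least $cM$ solid tori with disjoint interiors.

By Lemma 3, the minimum of $\mathcal F_0$ over each torus is below all its boundary values by at least $c/M$. This remains true after we separate the axis sensors, an operation that preserves the $q$-fold symmetry.

Fix $x$ and $\rho>0$ in one torus. The distance to the side sensor at angle $\vartheta_i$ is $\sqrt{A-B\cos(\vartheta-\vartheta_i)}$, with $0<B<A$. All non-constant Taylor coefficients of $\sqrt{1-u}$ are negative, and powers of the cosine have non-negative cosine coefficients. So this distance equals $\alpha_0-\sum_{k\ge1}\alpha_k\cos k(\vartheta-\vartheta_i)$, with every $\alpha_k>0$. The sum of the distances to the side sensors is therefore

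$$S(\vartheta)=q\alpha_0-q\sum_{l\ge1}\alpha_{lq}\cos(lq\vartheta),$$

and $S(0)<S(\pi/q)$.

The sum of the squared distances does not depend on $\vartheta$. Hence
$$\mathcal F_0=E_1-hS-\frac{(S+E_2)^2}{2N},$$
where $E_1$ and $E_2$ are independent of $\vartheta$. Here $(S+E_2)/N$ is the mean of the $\Delta_i$, which is smaller than $h$ in absolute value. It follows that

$$\mathcal F_0(x,\rho,0)>\mathcal F_0(x,\rho,\pi/q).$$

The half-planes $\vartheta\in(2\pi/q)\mathbb Z$ cut each torus into $q$ congruent cells. By symmetry, each cell attains the minimum over the whole torus. The last inequality excludes its two flat walls, and the rest of its boundary has already been excluded.

So the minimum over each cell is strictly below all its boundary values, and by (6) it is not global. Both strict inequalities survive small perturbations. There are at least $cMq\ge cN^2/\log N$ cells. □

### 3.4 Unrestricted Measurements

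Because the offset is unknown, the measurements can act as signed weights on the distances. This allows a different construction.

**Theorem 3.** *Let $n\ge2$ and $N\ge N_0(n)$. There is a non-empty open set of arrays and measurement vectors for which $\mathcal F$ has at least $cN^n$ local minimizers with positive-definite Hessian.*

*Proof.* Call such minimizers *non-degenerate*. They persist under small $C^2$ perturbations.

*Step 1: one shell.* Let $P_k$ be the Legendre polynomial of degree $k$. Define the homogeneous polynomials

$$L_{k,a}(\mathbf s)=\|\mathbf s\|^kP_k(s_a/\|\mathbf s\|),\qquad Q_k=\sum_{a=1}^{n-1}L_{k,a},$$

and put $R_k=(1-\|\mathbf s\|^2)Q_k$. On $\{s_n>0\}$, use the coordinates $\rho=\|\mathbf s\|$ and $\xi_a=s_a/\rho$ for $a<n$. Then
$$R_k=(1-\rho^2)\rho^k\sum_{a<n}P_k(\xi_a).$$

The zeros of $P_k$ are $\cos\theta_\nu$, $\nu=1,\dots,k$, where $(\nu-\frac12)\pi<(k+\frac12)\theta_\nu<\nu\pi$ [13, Theorem 6.21.2]. So for $k\ge k_0(n)$, the polynomial $P_k$ has at least $ck$ non-degenerate local minimizers in $(-n^{-1/2},n^{-1/2})$, all with negative values.

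Choose each $\xi_a$ among them, and let $\rho^2=k/(k+2)$. This gives at least $ck^{n-1}$ non-degenerate local minimizers of $R_k$.

*Step 2: many shells.* Suppose that a polynomial $G$ has only terms of degree at least $k+3$. Put
$$\widetilde G(\mathbf s)=G(\mathbf s)+\lambda^{k+5/2}R_k(\mathbf s/\lambda).$$
As $\lambda\downarrow0$, in $C^2$ on compact sets,

$$\widetilde G\to G,\qquad \lambda^{-k-5/2}\,\widetilde G(\lambda\,\cdot)\to R_k.$$

For small $\lambda$, the polynomial $\widetilde G$ therefore keeps any given finite set of non-zero, non-degenerate minimizers of $G$. It also gains $ck^{n-1}$ new ones near the origin.

Start with $G=0$, and apply this step for $k=d,d-3,\dots$, as long as $k\ge k_0$. For large $d$, we obtain

$$G=\sum_{k\le d}(\alpha_k+\alpha_k'\|\mathbf s\|^2)\,Q_k$$

with at least $cd^n$ non-degenerate minimizers. Let $B$ be a closed ball containing them in its interior. All limits below are in $C^2(B)$.

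*Step 3: realization with $O(d)$ sensors.* Let $\boldsymbol\iota_a$ be the $a$-th coordinate vector. For small $u>0$, the Legendre generating function gives

$$\frac1{u\,\|\mathbf s-\boldsymbol\iota_a/u\|}=\sum_{k\ge0}u^kL_{k,a}(\mathbf s).$$

Take divided differences at $d+1$ nodes tending to $u=0$. It follows that $G$ is a limit of linear combinations of $1/r$ and $\|\mathbf s\|^2/r$, where $r=\|\mathbf s-\mathbf p\|$ and $\mathbf p$ ranges over $(n-1)(d+1)$ points outside $B$. For each such point,

$$\frac1r=\frac1{n-1}\sum_{a=1}^n\frac{\partial^2r}{\partial p_a^2},\qquad \frac{\|\mathbf s\|^2}{r}=r-2\mathbf p^T\nabla_{\mathbf p}r+\frac{\|\mathbf p\|^2}{r}.$$

By central differences, both functions are limits of combinations of distances to the $2n+1$ points $\mathbf p$ and $\mathbf p\pm\eta\boldsymbol\iota_a$. Hence $G$ can be approximated by $\sum_i\omega_ir_i$, with $(n-1)(2n+1)(d+1)$ sensors.

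Add two sensors at $\pm R\boldsymbol\iota_n$, each with weight $-\frac12\sum_i\omega_i$. As $R\to\infty$, their joint contribution is a constant plus $o(1)$, and the weights now sum to zero. Take $d\ge cN$ as large as the number of sensors allows, and add sensors of weight zero outside $B$ to reach $N$.

Finally, set $\mathbf t=t_0\mathbf 1-\Gamma\boldsymbol\omega$. Then

$$\frac{\mathcal F}{\Gamma}=\sum_i\omega_ir_i+\frac{\|\Pi\mathbf r\|^2}{2\Gamma}+\text{const}.$$

For large $\Gamma$, all the minimizers persist. They also persist under small changes of the sensors and the measurements. □

**Remark 1.** The measurements in Theorem 3 can all be made positive through $t_0$, but they are not claimed to be close to exact ones. Theorems 1 and 2 use model (1) itself.

## 4 Analysis of the Critical Set under Noise

Let $\mathcal N$ be the number of critical points of $\mathcal F$ in $\Omega$, including any at sensor positions. Put
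$$W=\frac N{\sigma\delta\kappa},\qquad L=\log W.$$
Assumption 1(iii) forces $N\ge n+1$, so $L\ge1$.

**Theorem 4.** *Under Assumption 1,*
$$\mathbb E\,\mathcal N\le C\,L^{n+1}\min\Big\{N,\ \kappa^{-n/2}\frac{\sqrt N}{\sigma}\Big\}.$$

The two terms come from different subdivisions of $\Omega$. The first isolates individual sensors. The second stops as soon as a cube has at most $\tau$ nearby sensors, because their joint contribution to the gradient is then no larger than the noise.

Let $\mathcal N'$ count the critical points in $\Omega$ that are not sensor positions. The following propositions are proved in Appendix B.

**Proposition 1** (Near-linear bound). *Under Assumption 1, $\mathbb E\,\mathcal N'\le CNL^{n+1}$.*

**Proposition 2** (Bound at the noise scale). *Under Assumption 1, if $\tau\ge1$, then $\mathbb E\,\mathcal N'\le C\kappa^{-n/2}(N/\tau)L^{n+1}$.*

*Proof of Theorem 4.* Since $\mathcal N\le\mathcal N'+N$, Proposition 1 gives the first bound. If $\tau<1$, then $\sqrt N/\sigma=N/\tau>N$, and nothing more is needed.

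Suppose that $\tau\ge1$. At a sensor position $\mathbf p_i\in\Omega$, the vector $\mathbf U^T\mathbf e$ is Gaussian with covariance at least $\kappa\tau^2\mathbf I$. Also, $|e_i|\le C\sqrt L$ except with probability $1/N$. Therefore

$$\mathbb P(\mathbf p_i\text{ is critical})\le\mathbb P\big(\|\mathbf U^T\mathbf e\|\le|e_i|\big)\le\frac1N+C\kappa^{-n/2}L^{n/2}\tau^{-n}.$$

Sum over $i$, add Proposition 2, and use $N/\tau\ge1$. □

Theorems 1 and 4 together give the growth law.

**Corollary 1.** *Let $N\ge N_0(n)$ and $0<\sigma\le1$. Consider all instances satisfying Assumption 1 with $\delta=N^{-4}$ and $\kappa=c/\log N$, for a small enough $c=c(n)$. The supremum of the expected number of false solutions in $\Omega$ lies between*
$$\frac{c}{\log N}\min\Big\{N,\frac{\sqrt N}\sigma\Big\}\qquad\text{and}\qquad C\log^{3n/2+1}\Big(\frac N\sigma\Big)\min\Big\{N,\frac{\sqrt N}\sigma\Big\}.$$
*The same bounds hold for the number of critical points.*

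**Remark 2.** Consider the array of Theorem 2 with $\sigma=N^{-k}$, for any fixed $k\ge0$. Theorem 4 gives $\mathbb E\,\mathcal N=O_k(N\log^4N)$. On the other hand, Theorem 2 gives $\liminf_{\sigma\downarrow0}\mathbb E\,\mathcal N\ge cN^2/\log N$. So the dependence of $L$ on $\sigma$ cannot be removed.

## 5 Existing Work

The related literature falls into three groups.

**Convergence and landscapes in localization.** Convergence to critical points was studied for the synchronous problem by Beck, Teboulle and Chikishev [3], and for Problem (2) in [8]. Liu, Pun and So [10] proved local strong convexity of the range-difference likelihood under conditions on the noise.

The closest work is by Pun and So [11]. For the synchronous problem, they give conditions for global strong convexity, and a characterization of the critical points that bounds their number. Our results concern the asynchronous problem, and they give the order of growth from both sides under noise.

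Spurious minimizers, and their removal by adding dimensions, have been studied for synchronous ToA [12] and for the squared-stress objective in sensor networks [5].

**Equilibria of point charges.** Counting the critical points of $\sum_i\omega_ir_i^{-1}$ is Maxwell's problem. Gabrielov, Novikov and Shapiro [6] obtained upper bounds for it from fewnomial theory [9], and these bounds grow at least exponentially with the number of charges. Theorem 3 treats the related kernel $r_i$, with signed weights.

**Tools.** We use the Kac–Rice formula as presented in [2]. Counting by polynomial approximation and Bézout's theorem follows Yomdin's approach [15]; see also [4]. The split into near and far sensors is that of the fast multipole method [7]. Step 2 of Theorem 3 is a simple case of the separation of scales used in Viro's patchworking [14]. To our knowledge, the array constructions and the estimate at the noise scale in Proposition 2 are new.

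## 6 Conclusion

For separated arrays that are well conditioned on a search box, the worst-case expected number of false solutions in the box is $\min\{N,\sqrt N/\sigma\}$, up to logarithmic factors, for $0<\sigma\le1$. A critical-point guarantee thus leaves at most a nearly linear number of candidates on average, and this number cannot be substantially reduced without further assumptions.

The bound relies on noise. Exact data in three dimensions can produce nearly quadratically many false solutions, and unrestricted data can produce order $N^n$ local minimizers. We leave open whether the number of non-degenerate local minimizers is polynomial in $N$ for every measurement vector, and whether exact planar data can produce superlinearly many.

## A Proofs of Lemmas 1, 2 and 3

*Proof of Lemma 1.* For $x\in[0,1]$, every side sensor has $\Delta_i=\varphi(x)\equiv\sqrt{h^2+x^2}-h$, and $0\le\varphi,\varphi',\varphi''\le1/h$. For the axis sensors, put

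$$D_i=|x-a_i|-a_i-\varphi,\qquad \bar D=\frac1N\sum_{\rm axis}D_i.$$

The axis residuals are $D_i-\bar D$, and the side residuals are $-\bar D$. This proves (iv).

Moreover, $f=\frac12\sum D_i^2-\frac N2\bar D^2$. Away from the sensors, $D_i'=\pm1-\varphi'$. So, for every placement,

$$f'=\sum_{\rm axis}e_iD_i'=Mx-2\sum_{a_i<x}a_i+O(\zeta M),\qquad f''=M\big(1+O(\zeta)\big).$$

If $a_i\ge x$, then $D_i=-x-\varphi$, whatever the value of $a_i$. The residual of such a sensor is $-\beta(x)$, where
$$\beta=x+\varphi+\bar D=x+O(\zeta),\qquad \beta'=1+O(\zeta).$$
In particular, moving a sensor from $h$ to a point $z$ does not change $f$ or $\beta$ on $[0,z]$.

Start with $\lfloor0.6M\rfloor$ axis sensors at $1/2$ and the rest at $h$. Since $m\le\zeta M$, on $(1/2,1)$ the function $f'-m\beta$ is increasing and equals $M(x-0.6)+O(\zeta M)$. Let $z_1=0.6+O(\zeta)$ be its zero, and move $m$ sensors from $h$ to $z_1$.

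At $z_1$, their derivatives $D_i'$ jump by $2$, so $f'$ jumps from $m\beta(z_1)$ to $-m\beta(z_1)$. After that, $f'-m\beta$ increases with slope $M(1+O(\zeta))$. Let $z_2$ be its next zero, and repeat.

This gives (ii) and (iii), with $\beta_j=\beta(z_j)$, as long as $z_j\le0.8$. The $K$ steps advance by at most $1/6$ and use at most $M/12$ sensors, which proves (i). □

*Proof of Lemma 2.* We examine the sides of the rectangle.

*The sides $X=0$ and $X=1$.* Replace $X^2-X$ by its periodic extension. Then $\Psi_\lambda(\cdot,Y)$ is even and $1$-periodic. For $Y>0$, its distributional second derivative is

$$2-2\sum_{l\in\mathbb Z}k_Y(X-l),\qquad k_Y(u)\equiv\frac{Y^2}{2(u^2+Y^2)^{3/2}}.$$

The function $k_Y$ is a probability density. It is a mixture of centered Gaussians, because $(u^2+Y^2)^{-3/2}$ is a positive multiple of $\int_0^\infty\sqrt t\,\exp(-t(u^2+Y^2))\,dt$. So its Fourier transform $\hat k_Y$ is positive. Comparing Fourier coefficients gives

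$$\Psi_\lambda(X,Y)=\text{const}(\lambda,Y)+\sum_{\nu\ge1}\frac{\hat k_Y(\nu)}{\pi^2\nu^2}\cos2\pi\nu X.$$

Hence $\Psi_\lambda(0,Y)=\Psi_\lambda(1,Y)>\Psi_\lambda(\frac12,Y)$. This also holds for $Y=0$.

*The side $Y=0$.* The minimum on this side is $-1/4$, attained at $X=1/2$. For some constant $\lambda_0$,
$$\Psi_\lambda(\tfrac12,Y)=-\tfrac14+(\lambda-\lambda_0)Y^2+O(Y^4).$$
So smaller values occur when $\lambda<\lambda_0$.

*The side $Y=Y_0$.* For $l\ne0$,

$$\frac1{Y^2}\Big(\frac{Y^2}{2|l|}-V_l\Big)=\frac1{2|l|}-\frac1{\sqrt{(X-l)^2+Y^2}+|X-l|}.$$

For $Y\ge1$ and $X\in[0,1]$, this is at least $-C/l^2$. As $Y\to\infty$, it tends to $1/(2|l|)$ uniformly in $X$. Since the harmonic series diverges, $\Psi_\lambda/Y^2\to\infty$ uniformly in $X\in[0,1]$ and $\lambda\in I$. Choose $Y_0$ so that $\Psi_\lambda>0$ on this side.

Thus no minimizer over $\mathcal R$ lies on $\partial\mathcal R$. Continuity in $\lambda$ and compactness of $I$ give $\gamma$. □

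*Proof of Lemma 3.* Write $w=w_j$, $\beta=\beta_j$, $x=z_j+wX$ and $\rho=wY$. Here $w\asymp1/M$ and $N\rho^2=O(w\log N)$. Until the final paragraph, the error terms may depend on $Y_0$. We estimate the three terms of (5).

By Lemma 1(ii)–(iii), $f(x)-f(z_j)=\beta w(X^2-X)+o(w)$.

For the side sensors,
$$v_i=-\frac{h\rho\cos(\vartheta-\vartheta_i)}{\sqrt{h^2+x^2}}+O(\rho^2/h).$$
Since $h=\log N$, they satisfy $\sum v_i=O(w)$ and $\sum v_i^2=q\rho^2/2+o(w)$. By Lemma 1(iv), their contribution to $\langle\mathbf e,\mathbf v\rangle$ is $o(w)$.

For the axis sensors, $0\le v_i\le\min\{\rho,\rho^2/|x-a_i|\}$. So $\sum v_i=O(w\log M)$ and $\sum v_i^2=O(w^2)$. Altogether,
$$\tfrac12\|\Pi\mathbf v\|^2=q\rho^2/4+o(w).$$

It remains to estimate $\sum_{\rm axis}e_i(x)v_i$. Replacing $e_i(x)$ by $e_i(z_j)$ costs $O(w^2\log M)=o(w)$. For $a_i\ne z_j$, put
$$\tilde v_i=v_i-\frac{\rho^2}{2|a_i-z_j|}.$$

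The sensors at $1/2$ and $h$ have $\sum|\tilde v_i|=O(Mw^3)=o(w)$. The sensor at $z_{j+l}$ has $|\tilde v_i|=O(w/l^2)$. For fixed $l$, it also satisfies $(z_{j+l}-z_j)/w\to l$ and $e_i(z_j)/\beta\to-1$. Dominated convergence now gives the asserted profile, with

$$\lambda_j=\frac w\beta\bigg(\frac q4+\frac12\sum_{a_i\ne z_j}\frac{e_i(z_j)}{|a_i-z_j|}\bigg).$$

In the last sum, the sensors at $1/2$ and $h$ contribute $O(M)$, and the one at $z_K$ contributes $O(1)$. A sensor at $z_k$, $k<K$, has
$$e_i(z_j)=-\tfrac M2w_k\big(1+O(\zeta)\big)+O(|z_k-z_j|).$$
All gaps are of order $1/M$, and $z_1,z_K$ are at distance of order one from $z_j$. Comparison with an integral gives
$$\sum_{k\ne j,\;k<K}\frac{w_k}{|z_k-z_j|}=2\log M+O(1).$$
Since $\zeta\log M\le2$, the sum in $\lambda_j$ equals $-M\log M+O(M)$. Therefore

$$\lambda_j=(1+o(1))\Big(\frac q{2M}-\log M+O(1)\Big)=-C_0+O(1),$$

where, for large $N$, the last implied constant is absolute. □

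## B Proofs of Propositions 1 and 2

We first collect two tools.

**The Kac–Rice formula.** Let $\boldsymbol\mu=\nabla\mathcal F_0$. For $\mathbf s\in\Omega$ not a sensor position,
$$\nabla\mathcal F(\mathbf s)=\boldsymbol\mu-\mathbf U^T\Pi\boldsymbol\epsilon$$
is Gaussian with non-singular covariance $\sigma^2\mathbf J$. Let $\pi_{\mathbf s}$ be its density at zero, and let $\mathbb E_{\mathbf s}$ denote expectation conditional on $\nabla\mathcal F(\mathbf s)=\mathbf 0$.

The pairs $(\mathbf s,\boldsymbol\epsilon)$ with $\nabla\mathcal F=\mathbf 0$ form a smooth manifold. By Sard's theorem, almost surely all these critical points are non-degenerate. The coarea formula for the two projections of this manifold gives the Kac–Rice formula [2, Chapter 6]: for every measurable $\chi(\mathbf s,\boldsymbol\epsilon)\ge0$,

$$\mathbb E\sum_{\mathbf s\in\Omega\setminus\{\mathbf p_i\}:\ \nabla\mathcal F(\mathbf s)=\mathbf 0}\chi=\int_\Omega\pi_{\mathbf s}\;\mathbb E_{\mathbf s}\big[\chi\,|\det\nabla^2\mathcal F(\mathbf s)|\big]\,d\mathbf s. \tag{7}$$

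Put $\Lambda=1+\sigma^{-1}(\boldsymbol\mu^T\mathbf J^{-1}\boldsymbol\mu)^{1/2}$. By (3) and Assumption 1(iii),

$$\pi_{\mathbf s}\le C\kappa^{-n/2}\tau^{-n}\exp\big(-(\Lambda-1)^2/2\big),\qquad \|\boldsymbol\mu\|\le\tau\Lambda. \tag{8}$$

Under $\mathbb E_{\mathbf s}$, the vector $\boldsymbol\epsilon$ is Gaussian with covariance at most $\sigma^2\mathbf I$. Its mean is $\Pi\mathbf U\mathbf J^{-1}\boldsymbol\mu$, which has norm $\sigma(\Lambda-1)$. So for $1\le k\le n+1$ and $\mathbf a\in\mathbb R^N$,

$$\big(\mathbb E_{\mathbf s}|\mathbf a^T\Pi\boldsymbol\epsilon|^k\big)^{1/k}\le C\sigma\Lambda\|\mathbf a\|,\qquad \big(\mathbb E_{\mathbf s}|e_i|^k\big)^{1/k}\le C\Lambda. \tag{9}$$

**Subdivision and approximation.** Let $Q$ be a cube with center $\mathbf o$ and side $\ell\le2$. Call a sensor *near* if $\|\mathbf p_i-\mathbf o\|<16\sqrt n\,\ell$, and *far* otherwise.

Given $m\ge0$ and $0<\ell_0\le1$, start from $\Omega$. Split a cube into $2^n$ equal cubes whenever it has more than $m$ near sensors and $\ell>\ell_0$. At each level, a sensor is near at most $C$ cubes. Hence the number of final cubes is at most

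$$1+\frac{CN\log(2/\ell_0)}{\lfloor m\rfloor+1}. \tag{10}$$

For a far sensor, $r_i$ extends holomorphically to the polydisc of radius $4\ell$ around $\mathbf o$, and there $|r_i-r_i(\mathbf o)|\le C\ell$. If a holomorphic function $A$ is bounded by $B$ on this polydisc, Cauchy's estimates show that its Taylor polynomial $G$ of degree $d$ satisfies

$$\|\nabla^kA\|\le CB\ell^{-k},\qquad \|\nabla^k(A-G)\|\le CB\ell^{-k}2^{-d},\qquad k\le3. \tag{11}$$

These bounds hold on the concentric cube of side $2\ell$.

*Proof of Proposition 1.* Use $m=0$ and $\ell_0=W^{-C_2}$, with $C_2$ large. By (10), there are $O(NL)$ final cubes.

*Cubes with a near sensor.* These lie in balls of radius $C\ell_0<\delta/2$ around the sensors. In the ball around $\mathbf p_i$, write $\nabla^2\mathcal F=e_i\mathbf H_i+\mathbf R$, where $\|\mathbf R\|\le N+2\sum_j|e_j|/\delta$. Since $\mathbf H_i$ has rank $n-1$,

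$$|\det\nabla^2\mathcal F|\le C\|\mathbf R\|\big(\|\mathbf R\|+|e_i|/r_i\big)^{n-1}.$$

By (8) and (9), the integrand in (7) is at most $W^Cr_i^{1-n}$. The total contribution of these balls is at most $W^C\ell_0$, with $C$ independent of $C_2$. It is at most $1$ when $C_2$ is large.

*The remaining cubes.* Here $\ell\ge\ell_0/2$ and $r_i\ge\ell$ for all $i$. Put $\eta=W^{-C_3}$. Call a critical point *regular* if $\|\Pi\boldsymbol\epsilon\|\le1/\eta$ and all singular values of its Hessian $\mathbf H$ are at least $\eta$. At any other critical point,

$$|\det\mathbf H|\le\eta\big(\|\mathbf H\|^{n-1}+\|\Pi\boldsymbol\epsilon\|\,\|\mathbf H\|^n\big).$$

By (7)–(9), the expected number of non-regular points is at most $\eta W^C$. This is at most $1$ when $C_3$ is large.

We count the regular points deterministically. If any exist, then $\mathcal F$ is bounded by $W^C$ on the polydisc of each cube. By (11), there is a radius $\varrho$ with $W^{-C}\le\varrho\le\ell/2$ such that the Hessian varies by at most $\eta/4$ within distance $\varrho$ of each regular point of the cube. The gradient is injective on each such ball, so regular points are at least $\varrho$ apart.

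By (11) again, some Taylor polynomial $G$ of degree $d\le CL$ approximates the gradient within $\eta\varrho/8$ and the Hessian within $\eta/4$. Consider a regular point with Hessian $\mathbf H$. The map
$$\mathbf s\mapsto\mathbf s-\mathbf H^{-1}\nabla G(\mathbf s)$$
is a $\frac12$-contraction of the closed ball of radius $\varrho/3$ around that point into itself. Its fixed point is a non-degenerate critical point of $G$.

These balls are disjoint, and Bézout's theorem allows at most $d^n$ such points. Summing over the $O(NL)$ cubes proves the proposition. □

*Proof of Proposition 2.* Use $m=\tau$ and $\ell_0=\delta/(32\sqrt n)$. A cube of side at most $\ell_0$ has at most one near sensor. Hence every final cube has at most $\tau$ near sensors, and by (10) there are $O(NL/\tau)$ final cubes. It suffices to show that each final cube $Q$ contributes at most $C\kappa^{-n/2}L^n$ to (7).

*Step 1: removing the near sensors.* Obtain $\boldsymbol\Delta^\circ$ from $\boldsymbol\Delta$ by freezing the near entries at their values at $\mathbf o$. Put $A=\frac12\|\Pi\boldsymbol\Delta^\circ\|^2$.

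The function $A-A(\mathbf o)$ extends holomorphically to the polydisc, where it is bounded by $CN\ell$. By (11), there is a polynomial $G$ of degree $d\le C\log N$ such that, on $Q$,

$$\|\nabla(A-G)\|\le1,\qquad \|\nabla^2(A-G)\|\le1/\ell,\qquad \|\nabla^2G\|\le CN/\ell.$$

Freezing changes each far entry of $\Pi\boldsymbol\Delta$ by $O(\tau\ell/N)$. It replaces at most $\tau$ rows of $\mathbf U$ by zero, and so it changes $\mathbf J$ by $O(\tau)$. Since $\|\mathbf H_i\|\le1/\ell$ for far sensors, (3) gives

$$\|\boldsymbol\mu-\nabla G\|\le C\tau,\qquad \nabla^2\mathcal F=\nabla^2G+\mathbf R,\qquad \mathbf R=\mathbf R_0+\sum_{\rm near}e_i\mathbf H_i.$$

Here $\mathbf R_0$ is the sum of $-\sum_{\rm far}(\Pi\boldsymbol\epsilon)_i\mathbf H_i$ and a deterministic matrix of norm $O(\tau/\ell)$. Applying (9) to each entry yields

$$\big(\mathbb E_{\mathbf s}\|\mathbf R_0\|^n\big)^{1/n}\le C\Lambda\tau/\ell. \tag{12}$$

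Moreover, $\|\nabla G\|/\tau\le\Lambda+C$. So (8) implies

$$\Lambda^n\pi_{\mathbf s}\le C\kappa^{-n/2}\tau^{-n}g(\mathbf s),\qquad g\equiv\exp(-\|\nabla G\|/\tau). \tag{13}$$

Let $M_k$ be the sum of the absolute values of the $k\times k$ minors of $\nabla^2G$. Expanding the determinant gives

$$|\det\nabla^2\mathcal F|\le|\det\mathbf R|+C\sum_{k=1}^nM_k\|\mathbf R\|^{n-k}. \tag{14}$$

*Step 2: the term $|\det\mathbf R|$.* Put $\mathbf R_+=\|\mathbf R_0\|\mathbf I+\sum_{\rm near}|e_i|\mathbf H_i$. Then $-\mathbf R_+\preceq\mathbf R\preceq\mathbf R_+$, so $|\det\mathbf R|\le\det\mathbf R_+$.

The determinant of a linear combination of positive-semidefinite matrices is a homogeneous polynomial in the weights. Its coefficients are non-negative, as the Cauchy–Binet formula shows. Hölder's inequality, (9) and (12) therefore give

$$\mathbb E_{\mathbf s}|\det\mathbf R|\le C\Lambda^n\det\nabla^2\Phi,\qquad \Phi\equiv\frac\tau{2\ell}\|\mathbf s-\mathbf o\|^2+\sum_{\rm near}r_i.$$

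The function $\Phi$ is strictly convex. Away from the sensors, its gradient is thus injective, and it maps $Q$ into a ball of radius $C\tau$. Hence $\int_Q\det\nabla^2\Phi\le C\tau^n$. By (13), this term contributes at most $C\kappa^{-n/2}$.

*Step 3: the remaining terms.* We claim that every axis-parallel cube $Q'$ of side $\varrho$ satisfies

$$\int_{Q'}M_k\,g\le C\varrho^{\,n-k}d^k\tau^k. \tag{15}$$

Indeed, consider the minor with rows $I$ and columns $I'$, and fix the coordinates outside $I'$. The minor is then the Jacobian of the polynomial map $\mathbf s_{I'}\mapsto\nabla_IG$. By Bézout's theorem, each value of this map has at most $d^k$ regular preimages. The area formula bounds the integral over this slice by
$$d^k\int_{\mathbb R^k}\exp(-\|\mathbf v\|/\tau)\,d\mathbf v=Cd^k\tau^k.$$
Integrating over the other coordinates proves (15).

For $k=n$, (13) and (15) give a contribution of at most $C\kappa^{-n/2}d^n$.

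Now let $1\le k<n$, and put $j=n-k$. There are at most $\tau$ near sensors. So (9), (12) and Jensen's inequality give

$$\mathbb E_{\mathbf s}\|\mathbf R\|^j\le C\Lambda^j\Big(\frac\tau\ell+\sum_{\rm near}\frac1{r_i}\Big)^j\le C\Lambda^j\tau^j\Big(\ell^{-j}+\frac1\tau\sum_{\rm near}r_i^{-j}\Big). \tag{16}$$

By (15), $\int_QM_kg\,\ell^{-j}\le Cd^k\tau^k$.

For a near sensor, cover $Q\cap\{r_i\ge\ell/N\}$ by $O(\log N)$ dyadic shells around $\mathbf p_i$. By (15), each shell contributes at most $Cd^k\tau^k$ to $\int_QM_kg\,r_i^{-j}$. On the rest of $Q$, use $M_k\le C(N/\ell)^k$ to get

$$\int_{Q\cap\{r_i\le\ell/N\}}M_kg\,r_i^{-j}\le C(N/\ell)^k(\ell/N)^{n-j}=C\le C\tau^k.$$

Together with (13) and (16), these estimates bound the contribution of the $k$-th term of (14) by $C\kappa^{-n/2}d^k\log N$.

Since $k\le n-1$ and $d\le CL$, the cube contributes at most $C\kappa^{-n/2}L^n$ in total, as required. □
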